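# On the best radius of convergence of the Modified Newton method for polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which numbers are the exact radius of convergence of Newton's method, with the derivative renewed every $m$ steps, at the simple zero $0$ of a real polynomial system with integer coefficients. For each $m\ge 1$ they are precisely the positive lower semicomputable numbers, including $\infty$. All of them occur for polynomial diffeomorphisms whose dimension and degree are bounded in terms of $m$. No algorithm estimates the radius of these systems within a constant factor. When dimension and degree are part of the input, global convergence is undecidable. There is also a system for which the method converges from every computable starting point and diverges on a set of positive measure. The iteration is undamped and the arithmetic is exact.

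**AMS Subject Classification (2020).** 65H10; 03D78; 03D35

**Keywords.** modified Newton method; radius of convergence; polynomial systems; undecidability

## 1 Introduction

We study the largest ball of starting points from which the Modified Newton method converges. Fix $m\ge1$. One iteration $x\mapsto T(x)$ uses the derivative $F'(x)$ for $m$ steps:

$$y_1=x,\qquad F(y_i)+F'(x)(y_{i+1}-y_i)=0\quad(1\le i\le m),\qquad T(x)=y_{m+1}.\tag{1.1}$$

This is Newton's method for $m=1$ and the Potra–Pták method for $m=2$. Let $F:\mathbb R^n\to\mathbb R^n$, with $F(0)=0$ and $F'(0)$ invertible. A starting point is *good* if all its iterates are defined and tend to $0$, and *bad* otherwise. The *best radius* is

$$r_m(F)=\inf\{\|x\|:\ x\text{ is bad}\}\in(0,\infty],$$

where $\|\cdot\|$ is the Euclidean norm.

Many lower estimates of this number are known. For Newton's method, Traub and Woźniakowski [14] found the optimal radius over the class of maps with given $\|F'(0)^{-1}\|$ and given Lipschitz constant $L$ of $F'$. See Ferreira [5] for majorant conditions. Cătinaş [4] gave a formula for general Picard iterations, and Hernández-Verón and Romero [7] gave one that covers $m=2$.

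Măruşter [10] obtained the estimate $(\sqrt3-1)/(\beta L)$ for every $m$, where $\beta$ bounds $\|F'(x)^{-1}\|$ on a sufficiently large ball. He compared his estimate and those of [4, 7] with the best radius on three scalar equations. No estimate was the largest in all cases, and in one case all were finite while the best radius was infinite. This raises the question whether some formula, or some algorithm, can stay close to the best radius of the equation at hand.

In this paper we show that none can, and we describe all possible values of the best radius. Let $\mathcal P$ be the class of polynomial maps as above with integer coefficients. Let $\mathcal D\subset\mathcal P$ consist of the diffeomorphisms of the whole space, and let $\mathcal D(n,d)$ consist of those in $n$ variables and of degree at most $d$. A map in $\mathcal D$ has only one zero, and (1.1) is defined everywhere for it. A number $r\in(0,\infty]$ is *lower semicomputable* if it is the supremum of a computable sequence of rationals. Such a number need not be computable. We prove that for every $m$ there are $n$ and $d$ with

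$$\{r_m(F):F\in\mathcal P\}=\{r_m(F):F\in\mathcal D(n,d)\}=\{r\in(0,\infty]:r\text{ is lower semicomputable}\}.$$

This is Theorem 3.2. The other statements of the abstract are in Corollary 3.3. To our knowledge they are new for Newton's method itself.

The closest earlier work belongs to the theory of computation. In the real number model, the set of good starting points of Newton's method can be undecidable for a single cubic equation [2]. That result does not concern rational inputs or the radius, which for one polynomial equation is algebraic or infinite (Remark 3.1). Undecidability in Turing's sense is known for piecewise affine maps [1], and for analytic maps built with trigonometric functions [8], including their basins of attraction [6]. Braverman and Yampolsky [3] characterized the conformal radii of quadratic Siegel discs with computable rotation number by one-sided computability. Their theorem is the model for ours, but there the computation is stored in a real parameter. Here the data are finitely many integers, and the iteration must have the form (1.1).

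The proof has three steps. We encode a program in a piecewise linear map, using a restarting device from [1]. We then pass to a rational map by the logarithmic correspondence known as ultradiscretization or dequantization [13, 15]. Finally we construct a polynomial system whose iteration (1.1) performs this rational map exactly, up to scalar factors.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and put $\langle w\rangle=\max(1,|w|)$. A function is *piecewise linear* if it is built from the coordinates and the constant $1$ by addition, subtraction and maximum. A set $K$ is *effectively closed* if some program lists open rational boxes whose union is the complement of $K$. Such a set is always given by its program. A point is *computable* if a program approximates it to any requested accuracy.

**Lemma 2.1.** *Let $K\subset[1,2]^2$ be effectively closed. One can compute integers $k,b\ge2$, a piecewise linear function $\sigma$ on $\mathbb R^k$, and a piecewise linear map $\psi:\mathbb R^k\to\mathbb R^k$ preserving the pair $z$ of the first two coordinates, with the following properties. Let $w_0,w_1,\dots$ have the same $z$, and let $\varepsilon_j=|w_{j+1}-\psi(w_j)|$ be summable.*

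*(a) If $z\notin K$, then $\sigma(w_j)\to-\infty$.*

*(b) If $z\in K$ and $|w_0-(z,0)|+\sum\varepsilon_j\le1/10$, then $\sigma(w_j)\ge0.9\langle w_j\rangle$ and $\langle w_{j+1}\rangle\le b\langle w_j\rangle$ for all $j$.*

*Proof.* Let $S$ be the set of $(i,p)\in\mathbb N\times\mathbb N^2$, $i\ge1$, such that the closed square with centre $p/i$ and half side $4/i$ lies in one of the listed boxes. If $z\in K$, then $|iz-p|>4$ for all $(i,p)\in S$.

A counter machine has a state $q\in\{0,\dots,Q\}$ and counters $c\in\mathbb N^l$. At each step it reads

$$\eta=(q,\min(c_1,1),\dots,\min(c_l,1))\in\mathcal E=\{0,\dots,Q\}\times\{0,1\}^l .$$

If $\eta=e$, it passes to a state $q(e)$ and adds $\Delta(e)\in\{-1,0,1\}^l$ to $c$. It never decreases an empty counter. The initial configuration is $q=0$, $c=0$. Write $\bar c=(c_2,c_3)$. Counter machines can execute every program [11]. Hence there is a machine $\mathcal M_0$ that runs forever and has a state $q_*$ such that the values of $(c_1,\bar c)$ at its visits to $q_*$ are exactly the elements of $S$.

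Form a machine $\mathcal M$ with three more counters $N,N',N''$, which repeats the following round. It empties all counters except $N$, increases $N$, and copies $N$ into $N'$ with the help of $N''$. It then runs $\mathcal M_0$ from its initial state, decreasing $N'$ at every step, until $N'=0$. Each loop within a round is controlled by a decreasing counter, so $\mathcal M$ reaches the start of a round from any configuration. From now on the notation refers to $\mathcal M$. We have:

(i) in the run from the initial configuration, $(c_1,\bar c)\in S$ at every visit to $q_*$;

(ii) in the run from any configuration, every element of $S$ occurs as $(c_1,\bar c)$ at some visit to $q_*$.

Now let $w=(z,q,c,\rho,\alpha)$ be real, with $z,\rho\in\mathbb R^2$ and $\alpha\in\mathbb R$. Define $\eta$ by the same formula, and put

$$\chi_e=\min\{1,\max\{0,2-3|\eta-e|\}\},$$

$$G=\min\Big\{1-3\min_{e\in\mathcal E}|\eta-e|,\ z_1,\ z_2,\ 3-z_1,\ 3-z_2,\ \max\big(|\rho-\bar c|-2,\ 2|q-q_*|-1\big)\Big\}.$$

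Define $\psi$ by $z^+=z$ and

$$q^+=\sum_e\chi_e\,q(e),\qquad c^+=c+\sum_e\chi_e\,\Delta(e),$$

$$\rho^+=\rho+\sum_e\Delta_1(e)\min(z,3\chi_e),\qquad \alpha^+=\max\{0,\,2\alpha-1,\,2-4G\},$$

where the minimum in $\rho^+$ is taken componentwise. Let $\sigma=\langle(z,q,c,\rho)\rangle-\alpha$ and $b=Q+4$. If $G>0$, then $|\eta-e|<1/3$ for exactly one $e$, and

$$q^+=q(e),\qquad c^+=c+\Delta(e),\qquad\rho^+=\rho+\Delta_1(e)z.\tag{2.1}$$

(a) Choose $j_0$ with $\sum_{j\ge j_0}\varepsilon_j<1/6$. We claim that $G(w_j)\le0$ for some $j\ge j_0$. Suppose not, and let $e_j$ be the element of $\mathcal E$ used in (2.1) at $w_j$. Let $\tilde c_{j_0}$ be an integer vector nearest to the counter vector of $w_{j_0}$, and put $\tilde c_{j+1}=\tilde c_j+\Delta(e_j)$.

The counters of $w_j$ differ from $\tilde c_j$ by less than $2/3$. Each of them lies in $(-1/3,1/3)$ or exceeds $2/3$, according as its entry in $e_j$ is $0$ or $1$. The corresponding entry of $\tilde c_j$ is therefore zero or positive, respectively. The state in $e_{j+1}$ is $q(e_j)$. Thus these states and the $\tilde c_j$ form a run of $\mathcal M$.

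By (2.1) there is a fixed $\rho_*$ such that $\rho-\bar c$ stays within $1/3$ of $\rho_*+iz-p$, where $(i,p)$ are the first three counters of this run. Take $i$ large and let $p$ be an integer point nearest to $\rho_*+iz$. Since $z>0$, $z\notin K$ and $p/i\to z$, we have $(i,p)\in S$. By (ii), some $w_j$ with $j\ge j_0$ has $|\rho-\bar c|<1$ and $|q-q_*|<1/3$. Then $G(w_j)<0$, a contradiction. The claim follows.

One step after $G\le0$ we have $\alpha\ge11/6$, and from then on $\alpha-7/6$ at least doubles at every step. The other coordinates grow at most linearly. Hence $\sigma(w_j)\to-\infty$.

(b) Compare $w_j$ with the run from the initial configuration, completed by $\rho=c_1z$ and $\alpha=0$. If their distance is at most $1/10$, then (i) gives $G(w_j)\ge1/2$. So (2.1) holds, $\alpha^+=0$, and the distance increases by at most $\varepsilon_j$. By induction it never exceeds $1/10$. Both inequalities follow. □

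Call $X=(\xi_*,\xi_0,\xi_1,\dots,\xi_k)\in\mathbb R^{k+2}$ *regular* if its coordinates are nonzero and $|\xi_*|\ne|\xi_0|$. For regular $X$ put

$$\theta(X)=\big|\ln|\xi_*/\xi_0|\big|,\qquad w(X)=\frac1{\theta(X)}\big(\ln|\xi_1/\xi_0|,\dots,\ln|\xi_k/\xi_0|\big),$$

and let $z(X)$ be the first two coordinates of $w(X)$. These quantities do not change when $X$ is multiplied by a nonzero scalar. Let $h(X)=\|X\|^2X$. A *form* is a homogeneous polynomial.

**Lemma 2.2.** *Let $K,k$ be as in Lemma 2.1 and let $\nu\ge2$ be an integer. One can compute a form $R$ of degree $\mu\ge2$ and a vector $P$ of $k+2$ forms of degree $2\mu$, with integer coefficients, such that the following holds for $\Phi=P/(1+R^2)$ and every sequence*

$$X_{j+1}=\lambda_j\,h(\Phi(X_j)),\qquad\lambda_j\in\mathbb R .$$

*(a) If $\lambda_j\to0$ and $X_j\not\to0$, then $X_0$ is regular and $z(X_0)\in K$.*

*(b) Suppose that $|\lambda_j|\ge\exp(-\nu^{j+1})$ for all $j$, that $X_0$ is regular, and that*

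$$z(X_0)\in K,\qquad |w(X_0)-(z(X_0),0)|\le1/20,\qquad1\le\theta(X_0)\le\ln\|X_0\|.$$

*Then $\|X_j\|\to\infty$.*

*Proof.* Consider quotients of two nonzero forms of equal degree with nonnegative integer coefficients. For each piecewise linear function $f$ there is such a quotient $f^\sharp$ for which

$$\ln f^\sharp(X)-\theta(X)f(w(X))$$

is bounded, by a computable constant, on the regular $X>0$. Indeed, take $\xi_i/\xi_0$ for the $i$-th coordinate and $\xi_*/\xi_0+\xi_0/\xi_*$ for the constant $1$. Then replace sums by products, differences by quotients and maxima by sums.

Let $\phi$ be the positive multiple of

$$(\xi_*/\xi_0,\ 1,\ \xi_1/\xi_0,\ \xi_2/\xi_0,\ \psi_3^\sharp,\dots,\psi_k^\sharp)$$

whose coordinates add up to $\sigma^\sharp$. On the regular $X>0$ it preserves $\theta$ and $z$. For a computable constant $\Gamma$ it satisfies

$$|w(\phi(X))-\psi(w(X))|\le\Gamma/\theta(X),\qquad\big|\ln\|\phi(X)\|-\theta(X)\sigma(w(X))\big|\le\Gamma.\tag{2.2}$$

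Let $R_0$ be a common denominator of $\phi$ with nonnegative coefficients. Choose an even $M\ge\max(\nu,20\Gamma+20)$, and let $X^M$ denote the componentwise power. Define

$$R_1=R_0(X^M)\,(\xi_*^2-\xi_0^2)\,\xi_*\xi_0\cdots\xi_k,\qquad\ell=b(k+2)\deg R_1,$$

$$R=\|X\|^{2\ell}R_1,\qquad P=R^2\phi(X^M).$$

Then $P$ is a vector of forms and vanishes at all nonregular points. At regular points $R\ne0$ and

$$\Phi(X)=\frac{R^2}{1+R^2}\,\phi(X^M).$$

If $X_0$ is not regular or some $\lambda_j$ vanishes, the sequence is eventually zero. Otherwise all $X_j$ are regular. Their data $\theta_j,w_j$ have a constant $z$, and by (2.2)

$$\theta_j=M^j\theta_0,\qquad|w_{j+1}-\psi(w_j)|\le\Gamma/(M^{j+1}\theta_0).$$

(a) If $z\notin K$, Lemma 2.1(a) and (2.2) show that $\Phi(X_j)$ is bounded. Hence $X_j\to0$.

(b) The errors add up to at most $1/20$, so Lemma 2.1(b) applies. Put $N_j=\theta_j\langle w_j\rangle\ge M^j$. We prove by induction that $\ln\|X_j\|\ge N_j/b$. This holds for $j=0$, since $N_0\le2\theta_0$.

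Assume it for $j$. The moduli of two coordinates of $X_j$ have ratio at most $\exp(2N_j)$, so each of them is at least $\exp(-(k+2)N_j)$. Also $|\xi_*^2-\xi_0^2|\ge\min(\xi_*^2,\xi_0^2)$, because $\theta_j\ge1$. The choice of $\ell$ now gives $|R(X_j)|\ge1$. Therefore

$$\ln\|X_{j+1}\|\ge3(0.9MN_j-\Gamma-1)-\nu^{j+1}\ge MN_j\ge N_{j+1}/b.\qquad\square$$

Next we apply (1.1) to the auxiliary system

$$t+t^3=0,\qquad s-t^2=0.\tag{2.3}$$

From $\zeta_1=\zeta=(t,s)$ the inner points $\zeta_i=(t_i,s_i)$ are given by

$$t_{i+1}=t_i\,\frac{3t^2-t_i^2}{1+3t^2},\qquad s_{i+1}=t_i^2+2t(t_{i+1}-t_i).\tag{2.4}$$

Thus $\zeta_{i+1}=\gamma_i(t)$, where $\gamma_i$ is a rational curve whose denominators are powers of $1+3t^2$. After one iteration every point lies on $V=\gamma_m(\mathbb R)$.

**Lemma 2.3.** *(a) For (2.3), every starting point is good. If $0<t\le1/2$, then $t^{2m+1}\le t_{m+1}\le t$.*

*(b) There are $a,\delta_1,\dots,\delta_m\in\mathbb Q[t,s]$ such that, for $\zeta\in V$ and $1\le i\le m$,*

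$$a(\zeta_i)=0,\qquad a'(\zeta)(\zeta_{i+1}-\zeta_i)=-\delta_i(\zeta).$$

*Each $\delta_i$ vanishes at $0$, but not identically on $V$.*

*(c) If $m\ge2$, there are $p_{m-1},p_m\in\mathbb Q[t,s]$ with $p_{m-1}\circ\gamma_{m-1}\equiv p_m\circ\gamma_m\equiv0$, $p_{m-1}\circ\gamma_m\not\equiv0$ and $p_m\circ\gamma_{m-1}\not\equiv0$.*

*Proof.* (a) For $t\ne0$, induction shows that $t_{i+1}/t_i$ lies between $2t^2/(1+3t^2)$ and $3t^2/(1+3t^2)$. Together with $\gamma_m(0)=0$, this proves both assertions.

(b) The polynomials in $\mathbb Q[t,s]$ that vanish on $\gamma_i$ are the multiples of an irreducible polynomial $p_i$. Let $a_0$ be the product of the distinct $p_i$, counted up to scalars. Let $H$ be a power of $1+3t^2$ that clears the denominators of all $\gamma_i$. Put

$$a=Ha_0,\qquad \delta_i=-Ha_0'(\zeta)(\zeta_{i+1}-\zeta_i).$$

Only the nonvanishing of $\delta_i$ on $V$ needs proof.

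By (2.4), the two coordinates of $\gamma_i(\tau)$ vanish at $\tau=0$ to the exact orders $2i+1$ and $2i$. Let $\zeta=(t,s)=\gamma_m(\tau)$ with small $\tau\ne0$. Since $a_0$ is square free, $a'(\zeta)\ne0$, and its kernel is the tangent to $V$. As $\tau\to0$, the slope of this tangent is asymptotic to $\frac{2m}{2m+1}\,s/t$, which is of order $1/\tau$. The slope of $\zeta_2-\zeta_1$ is asymptotic to $s/t$. For $i\ge2$ the slope of $\zeta_{i+1}-\zeta_i$ is of order $1/t$. So no step is parallel to the tangent, and $\delta_i(\zeta)\ne0$.

(c) It suffices to show that $p_{m-1}$ and $p_m$ are not proportional. Suppose they are. Since $\gamma_m$ has rational coefficients, $p_m$ also generates its ideal over $\mathbb C$. Hence every complex zero of $p_m$ is a value of $\gamma_m$ on the Riemann sphere. We can therefore write $\gamma_{m-1}(\epsilon)=\gamma_m(\tau_\epsilon)$, with $\tau_\epsilon\to\tau_*$ along some sequence $\epsilon\to0$.

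By (2.4), $t_{m+1}$ has poles at $\infty$ and at the zeros of $1+3t^2$, so $\tau_*$ is none of these points. At $\tau_*$ we have $t_{m+1}=s_{m+1}=0$, and (2.4) forces $t_m=0$.

If $\tau_*\ne0$, then (2.4) shows that $s_{m+1}/t_{m+1}$ is bounded near $\tau_*$. But the ratio $s/t$ is unbounded along $\gamma_{m-1}(\epsilon)$. If $\tau_*=0$, then $\ln|s|/\ln|t|$ tends both to $2m/(2m+1)$ and to $(2m-2)/(2m-1)$. Both cases are impossible. □

The polynomial $a$ vanishes at all inner points, while its derivative along the steps does not. A term multiplied by $a$ therefore enters (1.1) only through the frozen derivative. This is the basis of the next lemma.

Let $\Phi=P/(1+R^2)$ be as in Lemma 2.2. Let $\Pi:\mathbb R\to\mathbb R^{k+2}$ be a polynomial with rational coefficients and no terms of degree less than $3$. The unknowns are $v\in\mathbb R^m$, $\zeta=(t,s)$, $u\in\mathbb R$ and $A,B,C,D\in\mathbb R^{k+2}$. For polynomials $\omega(\zeta)$, $f(\zeta)$ and $U(\zeta,A,B,u)$, let $F$ have the components

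$$\begin{aligned}
F_v&=(v_1,\ v_2-v_1^3,\ \dots,\ v_m-v_{m-1}^3),&F_\zeta&=(t+t^3,\ s-t^2),\\
F_A&=A+a\,(D+aC),&F_B&=B+a\,h(A)-\Pi(v_m),\\
F_u&=u+af\,R(B),&F_C&=(1+U^2)\,C+a\,P(\omega B),\\
F_D&=D+aC.
\end{aligned}\tag{2.5}$$

**Lemma 2.4.** *The map (2.5) is a diffeomorphism with $F(0)=0$. After one iteration (1.1) from any point, $v=0$ and $\zeta\in V$. One can compute $\omega,f,U$ with rational coefficients such that, whenever $v=0$ and $\zeta\in V$, the next iterate satisfies*

$$A^+=\delta D,\quad B^+=\delta\,h(A),\quad C^+=\delta\,\Phi(\omega B),\quad D^+=\delta C,\quad u^+=\delta fR(B),\tag{2.6}$$

*where $\delta=\delta_m(\zeta)$. The polynomial $\omega$ depends only on $m$ and does not vanish identically on $V$.*

*Proof.* The maps $F_v$ and $F_\zeta$ are diffeomorphisms in their own variables. For fixed $v,\zeta$, the map

$$(A,B,u,C,D)\mapsto(A,F_B,F_u,F_C,F_D)$$

is triangular, and each component is affine in its own variable with coefficient at least $1$. Replacing $A$ by $F_A=A+aF_D$ composes this map with a shear. So $F$ is a diffeomorphism.

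By induction on $i$, the coordinate $v_i$ vanishes at $y_{i+1},\dots,y_{m+1}$. The variable $\zeta$ follows (2.4). This proves the second assertion.

Now let $v=0$ and $\zeta\in V$ at $y_1$. Then $v=0$ at all inner points. Consider a component of the form $Y+a\,\Psi(y)$, where $Y$ is one of the unknowns. By Lemma 2.3(b), its equation in (1.1) reduces to

$$Y(y_{i+1})=\delta_i\,\Psi(y_1),\qquad1\le i\le m.\tag{2.7}$$

This gives (2.6) for $A,B,D,u$. For $C$, the last inner step reads

$$\begin{aligned}&(1+U(y_m)^2)\,C(y_m)+(1+U(y_1)^2)\,(C^+-C(y_m))\\&\qquad+2U(y_1)\,\big[U'(y_1)(y_{m+1}-y_m)\big]\,C(y_1)=\delta\,P(\omega B).\end{aligned}$$

Unmarked quantities are taken at $y_1$. It is therefore enough to arrange that

$$U(y_1)=U(y_m)=\omega^\mu R(B),\qquad U'(y_1)(y_{m+1}-y_m)=0.\tag{2.8}$$

Let $H$ be as in the proof of Lemma 2.3. For $m=1$ put $\omega=H\delta_1$, $f=0$ and $U_0=\omega^\mu R(B)$. For $m\ge2$ let $\bar p(t)=p_m(\gamma_{m-1}(t))$, let $H_1$ be a power of $1+3t^2$ clearing its denominator, and put

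$$\omega=H\,\delta_m\,\delta_{m-1}\,p_{m-1}\,(H_1\bar p),\qquad f=\frac{\omega^\mu}{\delta_{m-1}\,\bar p^{\,2}},\qquad U_0=\omega^\mu R(B)+p_m^2\,u .$$

These are polynomials, because $\mu\ge2$. By Lemma 2.3, $\omega\not\equiv0$ on $V$. At $y_1$ the term $p_m^2u$ vanishes together with its derivative. At $y_m$ the factor $p_{m-1}$ of $\omega$ vanishes, and (2.7) gives

$$U_0(y_m)=\bar p^{\,2}\,\delta_{m-1}\,f\,R(B)=\omega^\mu R(B).$$

Thus $U_0$ satisfies the first part of (2.8) for every $m$.

Furthermore,

$$U_0'(y_1)(y_{m+1}-y_m)=\mu\omega^{\mu-1}\big[\omega'(\zeta)(\zeta_{m+1}-\zeta_m)\big]R(B)+\omega^\mu R'(B)\big(B^+-B(y_m)\big).$$

Here $B^+-B(y_m)$ equals $\delta_1h(A)-B$ for $m=1$, and $(\delta_m-\delta_{m-1})h(A)$ for $m\ge2$. Since $H\delta_m$ divides $\omega$, the right side is $\delta_mW$ for a polynomial $W(\zeta,A,B)$.

Take $U=U_0+aW$. The added term vanishes at $y_1$ and $y_m$, and its derivative at $y_1$ along $y_{m+1}-y_m$ is $-\delta_mW$. So (2.8) holds. □

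## 3 Bad starting points and the best radius

The iteration (1.1) commutes with linear changes of the unknowns and is unchanged when $F$ is multiplied by a nonzero constant. In particular, rational coefficients can always be made integral. We write $x=(x_1,x')$ and $e_1=(1,0,\dots,0)$.

**Theorem 3.1.** *Fix $m\ge1$. Given an effectively closed set $K\subset[1,2]^2$, a rational $\kappa\in[1,2]$ and an integer $r_0\ge3$, one can compute $F\in\mathcal D$ with the following properties. Its dimension and a bound for its degree depend only on $m$ and the program for $K$.*

*(a) There is a bad point if and only if $K\ne\emptyset$. If there is a computable bad point, then $K$ contains a computable point.*

*(b) If $x$ is bad and $\|x\|\le r_0$, then $K$ contains a point $(r,\kappa')$ with $r\le\|x\|$ and $|\kappa'-\kappa|\le1/r_0$.*

*(c) On a neighbourhood of the segment $\{re_1:1\le r\le2\}$ there is a smooth map $\pi$ into $\mathbb R^2$, with $\pi(re_1)=(r,\kappa)$, such that $x$ is bad if and only if $\pi(x)\in K$.*

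*Proof.* Let $(j)$ mark values at the $j$-th iterate of (1.1) for a system (2.5), and put $X^{(j)}=\omega^{(j)}B^{(j)}$. By (2.6), for $j\ge1$,

$$X^{(j+4)}=\lambda^{(j)}h(\Phi(X^{(j)})),\qquad\lambda^{(j)}=\omega^{(j+4)}\delta^{(j+3)}\big(\delta^{(j+2)}\delta^{(j+1)}\delta^{(j)}\big)^3.\tag{3.1}$$

The factors $\lambda^{(j)}$ depend only on $m$ and the initial $t$, and they tend to $0$. By (2.6), the starting point is good if and only if $X^{(j)}\to0$. The sequence $X^{(j)}$ splits into four sequences of the kind considered in Lemma 2.2, beginning at $j=1,2,3,4$.

*Choice of the system.* The rational functions $\omega\circ\gamma_m$ and $\delta_m\circ\gamma_m$ are not zero. Hence there are a rational $\tau_0\in(0,1/2]$ and an integer $N$ such that both have modulus at least $\tau^N$ for $0<\tau\le\tau_0$. By Lemma 2.3(a), there are integers $\nu,\Lambda\ge2$, depending only on $m$, such that

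$$|\lambda^{(1+4j)}|\ge\exp(-\nu^{j+1})\quad(j\ge0),\qquad\Lambda|\omega^{(1)}|\ge2,$$

whenever the initial $t$ lies in $[\tau_0/8,\tau_0]$.

Apply Lemma 2.2 with this $\nu$ to the effectively closed set

$$\{(1+\log_2r,\ 1+\log_2\kappa'):(r,\kappa')\in K\}\subset[1,2]^2 .$$

For regular $X$ put $\pi_0(X)=(2^{z_1(X)-1},2^{z_2(X)-1})$. The condition on $z(X)$ in that lemma becomes $\pi_0(X)\in K$. Let $J=2\cdot3^m$ and

$$B_*(r,\kappa)=\Lambda r^J\big(2^J,\,1,\,(2r)^J,\,(2\kappa)^J,\,1,\dots,1\big).$$

For $r\ne0$ this vector has $\theta=J\ln2$, $w=(z,0)$ and $\pi_0=(|r|,\kappa)$. Lemma 2.2(b) gives the following criterion.

(∗) A point is bad if $v=0$, $\zeta=\gamma_m(\tau)$ with $\tau\in[\tau_0/8,\tau_0]$, $B$ is sufficiently close to $B_*([1,2]^2)$, and $\pi_0(B)\in K$.

We choose $\Pi$ so that the first iteration produces $B_*$. Let $g=(v_2,\dots,v_m,A,B,u,C,D)$, and start from $v_1=r$, $g=0$ and any $\zeta$. Then $A,u,C,D$ stay zero throughout the first iteration, and $B$ stays zero until the last inner step.

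For $m=1$ we obtain $B^{(1)}=\Pi(r)-r\Pi'(r)$. For $m\ge2$, the only coordinate of $v$ that can be nonzero at $y_i$ is $v_i$. Its successive values are $r,\ -2r^3,\ (-2r^3)^3,\dots$, so

$$B^{(1)}=\Pi\big((-2)^{3^{m-2}}r^{3^{m-1}}\big).$$

In both cases there is a $\Pi$, with terms of degrees $6$ and $12$ only, for which $B^{(1)}=B_*(r,\kappa)$. This fixes the system (2.5).

*Perturbation of the starting point.* For $|v_1|\le r_0$, $\|\zeta\|\le r_0$ and $\|g\|\le1$ we claim that

$$B^{(1)}=B_*(v_1,\kappa)+O(\|g\|^2),\qquad B^{(2)},B^{(3)},B^{(4)}=O(\|g\|).\tag{3.2}$$

All inner points depend smoothly on the starting point. Hence $A(y_m)$, $A^{(1)}$, $C^{(1)}$ and $D^{(1)}$ are $O(\|g\|)$, and (2.6) gives the second estimate.

For the first estimate, note that

$$v_{l+1}(y_{i+1})=v_l(y_i)^3+3v_l(y_1)^2\big(v_l(y_{i+1})-v_l(y_i)\big).$$

By induction, for $i\ge2$ the vector $v(y_i)$ differs by $O(\|g\|^2)$ from its value at $g=0$. In the last inner step, the value of $a\,h(A)$ at $y_m$ and its derivative at $y_1$ are $O(\|g\|^2)$. Therefore

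$$B^{(1)}=\Pi(v_m(y_m))-\Pi'(v_m(y_1))\,v_m(y_m)+O(\|g\|^2).$$

For $m\ge2$ the middle term is also $O(\|g\|^2)$. This proves (3.2).

Introduce the final unknowns $x=(x_1,x')$ by

$$v_1=x_1,\qquad(t-\tau_0x_1/4,\ s,\ g)=\epsilon x',$$

where $\epsilon>0$ is a small rational number chosen in the proof of (b).

*Proof of (a).* If $(r,\kappa')\in K$, then (∗) with $B=B_*(r,\kappa')$ gives a bad point. Conversely, let $x$ be bad. By Lemma 2.2(a), $\pi_0(X^{(j)})\in K$ for some $j\in\{1,2,3,4\}$. This point is computable if $x$ is.

*Proof of (b).* For $\|x\|\le r_0$ and small $\epsilon$, the factors $\omega^{(j)}$ and $\lambda^{(j)}$ are uniformly bounded. The map $h\circ\Phi$ vanishes at $0$ to order at least two. So there is $\eta>0$, independent of $\epsilon$, such that $\|B^{(j)}\|\le\eta$ implies $X^{(j+4i)}\to0$ as $i\to\infty$. For small $\epsilon$, (3.2) shows that this applies to $j=2,3,4$.

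If $x$ is bad, it follows that $\|B^{(1)}\|>\eta$ and

$$(r,\kappa'):=\pi_0(B^{(1)})\in K.\tag{3.3}$$

For small $\epsilon$, (3.2) then bounds $|x_1|$ below by a positive constant independent of $\epsilon$. The map $\pi_0$ is smooth near the corresponding compact set of vectors $B_*(x_1,\kappa)$. Thus

$$(r,\kappa')=(|x_1|,\kappa)+O(\epsilon^2\|x'\|^2).$$

For sufficiently small $\epsilon$ we get $r^2\le x_1^2+\|x'\|^2=\|x\|^2$ and $|\kappa'-\kappa|\le1/r_0$.

All the constants used are bounds for explicitly given functions and their derivatives on compact sets. A suitable $\epsilon$ can therefore be computed.

*Proof of (c).* Put $\pi(x)=\pi_0(B^{(1)})$. On the segment, $B^{(1)}=B_*(r,\kappa)$ and the initial $t$ lies in $[\tau_0/4,\tau_0/2]$. On a small neighbourhood, one implication is (∗) and the other is (3.3). □

We can now describe the best radii.

**Theorem 3.2.** *For every $m\ge1$ there are $n$ and $d$ such that the following are equivalent for $r\in(0,\infty]$:*

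*(i) $r=r_m(F)$ for some $F\in\mathcal P$;*

*(ii) $r$ is lower semicomputable;*

*(iii) $r=r_m(F)$ for some $F\in\mathcal D(n,d)$.*

*Proof.* Clearly (iii) implies (i).

Assume (i). Since $T(0)=0$ and $T'(0)=0$, there is an open ball $\mathcal B$ about $0$, of rational radius, on which $T$ is defined and $\|T(x)\|\le\|x\|/2$. Let $\Omega_j$ be the set of points whose $j$-th iterate is defined and lies in $\mathcal B$. These sets are open and increasing, and their union is the set of good points. By compactness, a closed ball consists of good points if and only if it lies in some $\Omega_j$.

For a ball about $0$ of rational radius, this inclusion is a first order sentence about the real field. Such sentences are decidable by Tarski's theorem [12]. Hence the positive rationals below $r_m(F)$ can be listed, which is (ii).

To prove that (ii) implies (iii), let $K_i$, for $i\ge1$, be $[1,2]$ with the open rational intervals listed by the $i$-th program removed. The set

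$$K=\big([1,2]\times\{1\}\big)\cup\bigcup_{i\ge1}\big(K_i\times\{1+1/i\}\big)$$

is effectively closed. Let $n,d$ be the dimension and degree bound that Theorem 3.1 gives for it. Let $F_{i,r_0}$ be the system obtained for $\kappa=1+1/i$ and an integer $r_0>i(i+1)$. In part (b) we must then have $\kappa'=\kappa$. So the three parts of that theorem give

$$r_m(F_{i,r_0})=\min K_i\ \text{ if }K_i\ne\emptyset,\qquad r_0\le r_m(F_{i,r_0})<\infty\ \text{ if }K_i=\emptyset.\tag{3.4}$$

If $r\in[1,2]$ is lower semicomputable, then $[r,2]$ is one of the sets $K_i$, and $r$ is attained. Any other finite $r$ is reduced to this case by a rational scaling of the unknowns. The identity map gives $r=\infty$. □

**Corollary 3.3.** *Fix $m\ge1$, and let $n,d$ be as in the proof of Theorem 3.2.*

*(a) Let $\Gamma\ge1$. No algorithm returns, for every $F\in\mathcal D(n,d)$ with finite best radius, a rational number between $r_m(F)/\Gamma$ and $\Gamma\,r_m(F)$.*

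*(b) No algorithm decides, given $F\in\mathcal D$, whether (1.1) converges from every starting point.*

*(c) There is a single $F\in\mathcal D(n,d)$ for which no algorithm decides whether a given rational starting point is good.*

*(d) There is $F\in\mathcal D$ for which every computable starting point is good, while the bad points have positive Lebesgue measure.*

*Proof.* (a) We may assume that $\Gamma$ is an integer. Given a Turing machine, compute $i$ such that $K_i=\{1\}$ if it never halts and $K_i=\emptyset$ if it halts. Take $r_0>\max(\Gamma^2,i(i+1))$. By (3.4), the estimate for $F_{i,r_0}$ exceeds $\Gamma$ exactly when the machine halts. This would decide the halting problem.

(b) Use Theorem 3.1(a), with $K=\{(1,1)\}$ if the machine never halts and $K=\emptyset$ otherwise. In the first case the orbit given by (∗) is unbounded, so it has no limit.

(c) Choose $i$ with $K_i=\{1\}\cup\{1+1/j:\text{the }j\text{-th machine never halts}\}$. By Theorem 3.1(c), the point $(1+1/j)e_1$ is good for $F_{i,r_0}$ exactly when the $j$-th machine halts.

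(d) There is an effectively closed $K_0\subset[5/4,7/4]$ of positive measure without computable points [9]. To obtain it, ask the $i$-th program for an approximation with error less than $2^{-i-3}$. If it answers, remove the open interval of that radius about the answer. At most $1/4$ of length is removed in total.

Take $K=K_0\times[1,2]$ and $\kappa=3/2$. By Theorem 3.1(a), every computable point is good. For each small $x'$, the map $x_1\mapsto\pi_1(x_1,x')$ is a diffeomorphism of $[1,2]$ onto an interval containing $K_0$, and $\pi_2(x_1,x')\in[1,2]$. Theorem 3.1(c) and Fubini's theorem show that the bad points have positive measure. □

Every $F\in\mathcal D$ has a bounded inverse derivative and a Lipschitz derivative on each ball, so the formulas discussed in the Introduction apply to these systems. Part (a) shows that no computable improvement of them stays within a fixed factor of the best radius. Part (d) concerns estimates made by testing starting points. For that system the best radius is finite, yet every test from a rational point, carried out exactly and for long enough, reports convergence.

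**Remark 3.1.** For a single polynomial equation the best radius is algebraic or infinite. Let $I$ be the largest interval of good points containing $0$. Then $T(I)\subset I$, so a finite endpoint of $I$ is either a zero of $F'$ or is mapped to an endpoint. Its orbit therefore reaches a zero of $F'$ or a point of period at most two. The map $T$ is rational over $\mathbb Q$, and $T\circ T$ is not the identity because $T'(0)=0$. Hence the endpoint is algebraic. Scalar polynomial examples thus cannot show the behaviour in Theorem 3.2.

**Remark 3.2.** Local convergence theorems usually prove the stronger property $\|T(x)\|<\|x\|$ on a punctured ball. For $F\in\mathcal P$, the largest radius with this property is algebraic or infinite, and Tarski's algorithm computes it. By Corollary 3.3(a), its ratio to a finite best radius can be arbitrarily small within $\mathcal D(n,d)$.

Our bad orbits are unbounded, and we have not tried to make $n$ and $d$ small. We do not know whether Theorem 3.2 holds with $n=2$, with $d=2$, or for complex starting points.

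## References

[1] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, *Theoret. Comput. Sci.*, **255** (2001), 687–696.

[2] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, New York, 1998.

[3] M. Braverman and M. Yampolsky, *Computability of Julia Sets*, Springer, Berlin, 2009.

[4] E. Cătinaş, Estimating the radius of an attraction ball, *Appl. Math. Lett.*, **22** (2009), 712–714.

[5] O. P. Ferreira, Local convergence of Newton's method under majorant condition, arXiv:1002.4534.

[6] D. S. Graça and N. Zhong, An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable, *Theory Comput. Syst.*, **57** (2015), 478–520.

[7] M. A. Hernández-Verón and N. Romero, On the local convergence of a third order family of iterative processes, *Algorithms*, **8** (2015), 1121–1128.

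[8] P. Koiran and C. Moore, Closed-form analytic maps in one and two dimensions can simulate universal Turing machines, *Theoret. Comput. Sci.*, **210** (1999), 217–223.

[9] G. Kreisel and D. Lacombe, Ensembles récursivement mesurables et ensembles récursivement ouverts ou fermés, *C. R. Acad. Sci. Paris*, **245** (1957), 1106–1109.

[10] Ş. Măruşter, On the local convergence of the Modified Newton method, *An. Univ. Vest Timiş. Ser. Mat.-Inform.*, **57**, No. 1 (2019), 13–22.

[11] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[12] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley, 1951.

[13] T. Tokihiro, D. Takahashi, J. Matsukidaira and J. Satsuma, From soliton equations to integrable cellular automata through a limiting procedure, *Phys. Rev. Lett.*, **76** (1996), 3247–3250.

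[14] J. F. Traub and H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. ACM*, **26** (1979), 250–258.

[15] O. Viro, Dequantization of real algebraic geometry on logarithmic paper, in *European Congress of Mathematics, Vol. I (Barcelona, 2000)*, Birkhäuser, Basel, 2001, 135–146.
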